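\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{note}[theorem]{Note}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OT}{\tilde{O}}
\newcommand{\lld}{\log\log|\Sigma|}

\title{Short Proofs for Testing Joint Distributions using Conditional Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharyya and Chakraborty proved that identity to a known distribution over $\Sigma^n$ can be tested with $\OT(n^2/\epsilon^2)$ subcube-conditional samples, whatever the size of $\Sigma$. Their proof is a reduction to the one-dimensional tester of Falahatgar et al. We give a short direct proof that calls no other tester. Two samples, one from each distribution, select a subcube and an event whose two conditional probabilities differ by at least $\epsilon/(6n)$ on average. A single loop detects the difference. The proof needs only a coupling and Hoeffding's inequality, and it gives $O(n^2/\epsilon^2)$ with no logarithmic factors.

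The same loop, with a noisy binary search added, recovers their theorems on two unknown distributions and on independence, with better exponents. A second analysis of the same two samples lowers the cost of identity testing to $\OT(n/\epsilon^2)$ over every alphabet.
\end{abstract}

\section{Introduction}

\textsc{Property Testing of Distributions.} An identity tester samples from an unknown distribution and decides whether it equals a given distribution or is $\epsilon$-far from it in variation distance. With ordinary samples from a domain of size $N$, even the uniform case costs $\Omega(\sqrt N/\epsilon^2)$ samples \cite{Pan}. On $\Sigma^n$ this is exponential in the dimension.

\subsection*{Conditional Sampling}

Chakraborty, Fischer, Goldhirsh and Matsliah \cite{CFGM} and Canonne, Ron and Servedio \cite{CRS} let the tester condition each sample on a set of its choice. Identity testing then needs $\Omega(1/\epsilon^2)$ samples \cite{CRS}, and Falahatgar, Jafarpour, Orlitsky, Pichapati and Suresh \cite{FJOPS} showed that $\OT(1/\epsilon^2)$ suffice.

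\subsubsection*{Joint Distributions and Subcube Conditioning}

Bhattacharyya and Chakraborty \cite{BC} studied distributions over $\Sigma^n$ when the conditions must be product sets. Their main theorem \cite[Theorem 4.1]{BC} is an identity tester with $\OT(n^2/\epsilon^2)$ samples. It assumes nothing about either distribution, and its cost does not depend on $|\Sigma|$. They adapt its proof to two unknown distributions and to independence.

\subsection{Our Results}

Our main contribution is a short proof of that theorem, in a slightly stronger form.

\begin{theorem}[Informal]\label{thm:intro}
Identity to any known distribution over $\Sigma^n$, and in particular uniformity, can be tested with $O(n^2/\epsilon^2)$ subcube-conditional samples.
\end{theorem}

The method also gives the remaining upper bounds of \cite{BC}.

\begin{theorem}[Informal]\label{thm:intro2}
Identity of two unknown distributions over $\Sigma^n$, and independence of the marginals of one, can each be tested with $\OT(n^4/\epsilon^4+n^2\lld/\epsilon^2)$ subcube-conditional samples.
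\end{theorem}

\subsubsection*{Comparison to Previous Results}

The proof in \cite{BC} applies a chain rule, buckets the coordinates by scale, buckets the prefixes by scale, and then calls the identity tester of \cite{FJOPS}. That tester searches over scales for a distinguishing element. It then runs three tests, one for each case of its analysis, and one of the three is a further multiscale tester for near-uniform distributions. Our tester replaces all of this by one loop, each round of which compares two frequencies.

Later work improved the dependence on $n$, but does not give the theorem for arbitrary alphabets. Uniformity over $\{0,1\}^n$ takes $\OT(\sqrt n/\epsilon^2)$ samples \cite{CCKLW}, and the extension in \cite{CM} costs a polynomial in $|\Sigma|$. Blanca et al.\ \cite{BCSV} obtain a nearly linear bound when the conditional marginals of the known distribution are bounded below. Adar, Fischer and Levi \cite{AFL24} handle arbitrary pairs of unknown distributions, using a chi-square chain rule on bits, at the price of a factor $\log|\Sigma|$. Table~\ref{tab} lists the general bounds.

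\begin{table}[h]
\centering\footnotesize
\begin{tabular}{|l|c|c|c|}
\hline
Problem & \cite{BC} & \cite{AFL24} & This paper\\
\hline\hline
Identity to a known & $\OT(n^2/\epsilon^2)$ & $\OT(n\log|\Sigma|/\epsilon^2)$ & $O(n^2/\epsilon^2)$\\
distribution; uniformity & & & $\OT(n/\epsilon^2)$ (Appendix~\ref{app})\\
\hline
Two unknown distributions; & $\OT(n^5\lld/\epsilon^5)$ & $\OT(n\log|\Sigma|/\epsilon^2)$ & $\OT(n^4/\epsilon^4+n^2\lld/\epsilon^2)$\\
independence & & & \\
\hline
\end{tabular}
\caption{Subcube-conditional sample complexity over $\Sigma^n$.}\label{tab}
\end{table}

\subsubsection*{Overview of Our Technique}

Fix a prefix and sort the possible next symbols by their known probabilities. We compare a symbol $A$ with a block $B$ of symbols that are no heavier than $A$ and together weigh about as much as $A$. By a chain rule, the distance between $\mu$ and $\mu'$ is at most a weighted sum of the differences
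\[
|\mu(A)\mu'(B)-\mu'(A)\mu(B)|.
\]
We draw $A$ from one distribution and $B$ from the other, in random order. The chance of getting a given pair is then governed by the corresponding sum $\mu(A)\mu'(B)+\mu'(A)\mu(B)$, with the same weight. Up to a constant, the ratio of the difference to the sum is the discrepancy seen on conditioning on $A\cup B$. So the expected discrepancy bounds the distance term by term, and there are no cases to distinguish.

This observation, Lemma~\ref{lem:gap}, is the new step. The other ingredients have earlier sources. The chain rule is a standard coupling bound and a form of \cite[Lemma 3.1]{BC}. Its consequence, Lemma~\ref{lem:tails}, has a one-dimensional relative in \cite[Lemma 8]{FJOPS}. Comparing a symbol with blocks of lighter ones comes from \cite{CRS,FJOPS}, as does drawing one point from each distribution in the uniform and near-uniform cases. The loop is Levin's work investment strategy (see \cite{Gol}), with the linearly spaced thresholds of \cite{FJOPS}.

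\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:chain} and~\ref{sec:known} contain the whole proof of Theorem~\ref{thm:intro}. Sections~\ref{sec:unknown} and~\ref{sec:product} prove Theorem~\ref{thm:intro2}, and Appendix~\ref{app} proves the nearly linear bound.

\section{Notations and Preliminaries}\label{sec:prelim}

Throughout, $\Sigma$ is finite with $|\Sigma|\ge2$, and $\mu,\mu'$ are distributions over $\Sigma^n$. The notation $\OT$ hides powers of $\log(2n/\epsilon)$, and we read $\lld$ as at least $1$.

\medskip\noindent\textsc{Total Variation Distance.}
We write $d(\mu,\mu')=\frac12\sum_x|\mu(x)-\mu'(x)|$. Any two distributions have a coupling whose probability of disagreement equals their distance.

\medskip\noindent\textsc{Hoeffding's Inequality} \cite{Hoe}.
The frequency of an event in $k$ independent trials differs from its probability by $s$ or more with probability at most $2e^{-2ks^2}$.

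\medskip\noindent\textsc{Probes and Gaps.}
A \emph{subcube} is a nonempty set $S_1\times\dots\times S_n$ with $S_i\subseteq\Sigma$. A \emph{probe} is a pair $(A,S)$ in which $S$ is a subcube and $A\subseteq S$. Its \emph{gap} is
\[
\beta(A,S)=|\mu(A\mid S)-\mu'(A\mid S)|,
\]
taken to be $0$ if $\mu(S)\mu'(S)=0$. Put
\[
D(A,B)=\mu(A)\mu'(B)-\mu'(A)\mu(B).
\]
This is additive over disjoint sets $B$, and $D(A,A)=0$. For every probe,
\begin{equation}\label{eq:det}
|D(A,S)|=\mu(S)\,\mu'(S)\,\beta(A,S).
\end{equation}

\subsubsection*{The Subcube Conditioning Model}

We use the model of \cite{BC}. Given a subcube $S$, the oracle for $\mu$ returns an independent sample from $\mu\mid S$, or a uniform element of $S$ if $\mu(S)=0$. When $\mu$ is known, the tester simulates this oracle itself. An \emph{identity tester} accepts with probability at least $2/3$ if $\mu=\mu'$, and rejects with probability at least $2/3$ if $d(\mu,\mu')\ge\epsilon$. A \emph{product tester} separates in the same way product distributions from those that are $\epsilon$-far from every product distribution.

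\section{A Chain Rule for Conditional Distances}\label{sec:chain}

A \emph{partition tree} has root $\Sigma^n$ and singleton leaves, and the children of each internal node partition it. For an internal node $V$, let $d_V$ be the distance between the distributions that $\mu\mid V$ and $\mu'\mid V$ induce on its children. Set $d_V=0$ if $\mu(V)\mu'(V)=0$.

\begin{lemma}[Chain Rule]\label{lem:chain}
In every partition tree, $d(\mu,\mu')\le\sum_V\min\{\mu(V),\mu'(V)\}\,d_V$.
\end{lemma}

\begin{proof}
Sample from $\mu$ and from $\mu'$ by two random walks down the tree, coupling their steps optimally for as long as they are together. Both walks visit $V$ with probability at most $\min\{\mu(V),\mu'(V)\}$, and they then separate at $V$ with probability $d_V$. If they never separate, the samples agree.
\end{proof}

A \emph{cell} of length $i\in[n]$ is the set of strings with a given prefix of length $i$. Two such cells are \emph{siblings} if their prefixes share the first $i-1$ symbols. Any union of siblings is a subcube. Order each family of siblings by non-increasing $\mu$-mass, breaking ties in a fixed way. The \emph{tail} $T_A$ of a cell $A$ is the union of $A$ and its later siblings. Let $M_A=\max\{\mu(T_A),\mu'(T_A)\}$.

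\begin{lemma}\label{lem:tails}
Summing over the cells $A$ with $D(A,T_A)\ne0$,
\[
d(\mu,\mu')\le\sum_A\frac{|D(A,T_A)|}{M_A}.
\]
\end{lemma}

\begin{proof}
Take the tree of prefixes, and let each node shed its children one at a time, in order. The result is a binary partition tree in which every tail $T_A\neq A$ splits into $A$ and $T_A\setminus A$. In Lemma~\ref{lem:chain} this node contributes $\min\{\mu(T_A),\mu'(T_A)\}\,\beta(A,T_A)$, which is the stated term by \eqref{eq:det}.
\end{proof}

\section{Testing Identity with a Known Distribution}\label{sec:known}

Let $\mu$ be known. For each cell $A$, partition $T_A$ into \emph{blocks} as follows. Scan its cells from last to first, and close the current block as soon as its $\mu$-mass is at least $\mu(A)$. The scan ends with $A$, so nothing is left over. No scanned cell is heavier than $A$, so every block $B$ satisfies
\begin{equation}\label{eq:block}
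\mu(A)\le\mu(B)\le2\mu(A).
\end{equation}

\begin{algo}[Drawing a probe]\label{alg:probe}\leavevmode
\begin{enumerate}
\item Let $(\nu,\nu')$ be $(\mu,\mu')$ or $(\mu',\mu)$, each with probability $1/2$.
\item Draw $x\sim\nu$ and a uniform $i\in[n]$. Let $A$ be the cell of length $i$ containing $x$.
\item Draw $y\sim\nu'\mid T_A$. Let $B$ be the block of $T_A$ containing $y$.
\item Output $(A,A\cup B)$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:gap}
The gap of this probe satisfies $\E\beta\ge d(\mu,\mu')/(6n)$.
\end{lemma}

\begin{proof}
Fix a cell $A$ with $D(A,T_A)\ne0$, so that $T_A$ has positive mass under both distributions. Fix a block $B$ of $T_A$ and put $S=A\cup B$. By \eqref{eq:block}, both $\mu(A)$ and $\mu(B)$ are at least $\mu(S)/3$. Also $\mu'(A)+\mu'(B)\ge\mu'(S)$. So the algorithm picks $A$ and $B$ with probability
\begin{equation}\label{eq:prob}
\frac1{2n}\left(\frac{\mu(A)\mu'(B)}{\mu'(T_A)}+\frac{\mu'(A)\mu(B)}{\mu(T_A)}\right)\ \ge\ \frac{\mu(S)\mu'(S)}{6nM_A}.
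\end{equation}
The block $B$ either contains $A$ or is disjoint from it, so $D(A,S)=D(A,B)$. Multiply \eqref{eq:prob} by $\beta(A,S)$ and sum. By \eqref{eq:det}, the additivity of $D$, and Lemma~\ref{lem:tails},
\[
\E\beta\ \ge\ \sum_A\sum_B\frac{|D(A,B)|}{6nM_A}\ \ge\ \sum_A\frac{|D(A,T_A)|}{6nM_A}\ \ge\ \frac{d(\mu,\mu')}{6n}.\qedhere
\]
\end{proof}

\begin{algo}[The tester, with parameter $0<\gamma<1$]\label{alg:test}
Let $m=\lceil4/\gamma\rceil$. For $t=1,\dots,m$:
\begin{enumerate}
\item Draw a fresh probe $(A,S)$.
\item Draw $k_t=\lceil16(m/t)^2\ln(6t)\rceil$ samples from each of $\mu\mid S$ and $\mu'\mid S$.
\item If the two frequencies of $A$ differ by at least $t/(2m)$, output REJECT.
\end{enumerate}
If no round rejects, output ACCEPT.
\end{algo}

\begin{theorem}\label{thm:main}
Let $0<\epsilon<1$. With $\gamma=\epsilon/(6n)$ and probes from Algorithm~\ref{alg:probe}, Algorithm~\ref{alg:test} is an identity tester for any known $\mu$ over $\Sigma^n$. It uses $O(n^2/\epsilon^2)$ subcube-conditional samples, with an absolute implied constant.
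\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsubsection{Sample Complexity of Algorithm~\ref{alg:test}}

Every condition is a union of siblings, hence a subcube. Each probe costs two samples. Since $\sum_t\ln(6t)/t^2$ converges, the total is $\sum_{t\le m}(2+2k_t)=O(m^2)=O(n^2/\epsilon^2)$.

\subsubsection{Correctness of Algorithm~\ref{alg:test}}

For the analysis, run all $m$ rounds. Call round $t$ \emph{inaccurate} if $\mu(S)\mu'(S)>0$ and one of its two frequencies misses the true conditional probability by $t/(4m)$ or more. By Hoeffding's inequality, some round is inaccurate with probability at most
\[
\sum_{t=1}^m4\exp\left(-\frac{k_tt^2}{8m^2}\right)\le\sum_{t\ge1}\frac1{9t^2}<\frac15.
\]

\noindent\textsc{Completeness.} Let $\mu=\mu'$. Every $S$ contains a sampled point, so $\mu(S)>0$. Hence only an inaccurate round can reject.

\medskip\noindent\textsc{Soundness.} Let $d(\mu,\mu')\ge\epsilon$, so that $\E\beta\ge\gamma$ by Lemma~\ref{lem:gap}. If the probe of round $t$ has gap at least $t/m$, that round rejects unless it is inaccurate. As $0\le\beta\le1$,
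\[
\sum_{t=1}^m\Pr[\beta\ge t/m]=\E\lfloor m\beta\rfloor\ge m\gamma-1\ge3.
\]
The probes are independent, so there is no such round with probability at most $e^{-3}$. The tester therefore accepts with probability at most $e^{-3}+1/5<1/3$. \qed

\begin{note}\label{note}
This analysis applies to any way of drawing probes for which $\mu(S)>0$ when $\mu=\mu'$, and $\E\beta\ge\gamma$ when $d(\mu,\mu')\ge\epsilon$. If a probe costs $c$ samples, the tester uses $O(c/\gamma+1/\gamma^2)$.
\end{note}

\subsection{Uniformity Tester}

Taking $\mu$ uniform gives a uniformity tester with $O(n^2/\epsilon^2)$ samples. In this case every block is a single cell.

\section{Identity Testing between Unknown Joint Distributions}\label{sec:unknown}

When $\mu$ is unknown we cannot form the blocks. Following \cite{FJOPS,AFL25}, we use a random set instead, and find its density by binary search. The one additional tool is a general fact about searching with noisy comparisons.

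\begin{lemma}[Karp and Kleinberg \cite{KK}; see also {\cite[Theorem 1.1]{GP}}]\label{lem:search}
There is an algorithm that, given $K\geq 2$ coins, makes $O(\log K)$ tosses and outputs an index $j<K$. If the heads probabilities satisfy $g_1\le\dots\le g_K$, $g_1\le1/8$ and $g_K\ge1/4$, then with probability at least $1/2$ the output satisfies $g_j\le1/4$ and $g_{j+1}\ge1/8$.
\end{lemma}

First let $n=1$, and write $p,q$ for the two distributions. Cells are now symbols. Given a symbol $a$, let $R_\alpha$ contain each other symbol independently with probability $\alpha$. To toss the \emph{coin of rate $\alpha$}, draw a fresh $R_\alpha$ and one sample from $p\mid(\{a\}\cup R_\alpha)$, and report heads if the sample is not $a$. The rates are the powers of two in $[1/(16|\Sigma|),1]$. We append a dummy coin of rate $2$ that always shows heads.

\begin{algo}[Drawing a probe for unknown $p,q$]\label{alg:unknown}\leavevmode
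\begin{enumerate}
\item Draw $b\sim q$. With probability $1/2$ set $a=b$, and otherwise draw $a\sim p$.
\item Run the search of Lemma~\ref{lem:search} on the coins of $a$. Let $\alpha$ be the rate it returns.
\item Draw a fresh $R=R_\alpha$ and output $(\{a\},\{a,b\}\cup R)$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:unknown}
Algorithm~\ref{alg:unknown} uses $O(\lld)$ samples, and for every $L>0$ its gap satisfies
\[
d(p,q)^2\le512\,(2L\,\E\beta+e^{9-L}).
\]
\end{lemma}

\begin{proof}
There are $O(\log|\Sigma|)$ coins, which gives the sample bound. Write $d=d(p,q)$. In Lemma~\ref{lem:tails}, the term of $a$ is at most $p(a)+q(a)$. The symbols with $M_a\le d/4$, if any, form a tail, so they contribute at most $d/2$. The others contribute at least $d/2$, and hence
\begin{equation}\label{eq:lower}
\sum_a|D(a,T_a)|\ge d^2/8.
\end{equation}
We now bound each term from above. Fix $a$ with $p(a)>0$, since the other terms vanish.

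\emph{The rate.} Put $Z=p(R_\alpha)/p(a)$. The coin of rate $\alpha\le 1$ has heads probability $g(\alpha)=\E[Z/(1+Z)]$. This is non-decreasing in $\alpha$, and $g(\alpha)\le\alpha|\Sigma|\le1/8$ at the smallest rate. So with probability at least $1/2$ the search returns a rate with $g(\alpha)\le1/4$ and $g(2\alpha)\ge1/8$. Fix such a rate. Markov's inequality and the bound $g(2\alpha)\le2\alpha/p(a)$, which also holds for the dummy coin, give
\[
\Pr[Z<1]\ge1/2\qquad\text{and}\qquad p(a)\le16\alpha.
\]

\emph{The mass of the set.} The event $Z<1$ implies $R\subseteq T_a$. Let $\E'$ denote expectation over $R$ conditioned on $R\subseteq T_a$, so that $\E'\le2\E_R$ on nonnegative variables. Under this conditioning $Z$ is a sum of independent $[0,1]$-valued variables. Its mean $\lambda$ is below $4$, since otherwise Chebyshev's inequality would bound the probability of $Z<1$ by $\lambda/(\lambda-1)^2\le4/9$. Thus $\E'e^Z\le e^{(e-1)\lambda}\le e^7$.

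For each symbol $b$, let $S_b=\{a,b\}\cup R$, $\beta_b=\beta(\{a\},S_b)$ and $F_b=2L\,\E_R\beta_b+e^{9-L}$. If $b\in T_a$ then $p(S_b)\le p(a)(2+Z)$. Since $z\beta\le L\beta+e^{z-L}$ for $0\le\beta\le1$, we get
\[
\E'[p(S_b)\beta_b]\le p(a)F_b\qquad(b\in T_a).
\]

\emph{The gap.} By additivity, $\E'D(a,S_a)=\alpha D(a,T_a)$. Apply \eqref{eq:det} and expand $q(S_a)=q(a)+\sum_{b\in R}q(b)$. Conditioned on $b\in R$, the set $S_a$ is distributed as $S_b$. Therefore
\begin{align*}
|D(a,T_a)|&\le\frac{q(a)}\alpha\,\E'[p(S_a)\beta_a]+\sum_{b\in T_a\setminus\{a\}}q(b)\,\E'[p(S_b)\beta_b]\\
&\le16\,q(a)F_a+p(a)\sum_bq(b)F_b\ \le\ 32\sum_b\pi(a,b)F_b,
\end{align*}
where $\pi(a,b)=\frac12q(b)(\mathbf 1_{a=b}+p(a))$ is the law of the pair drawn in Step 1. Given $a$, the search is independent of $b$ and succeeds with probability at least $1/2$. Averaging over its output and summing over $a$ gives $\sum_a|D(a,T_a)|\le64(2L\,\E\beta+e^{9-L})$. Combine this with \eqref{eq:lower}.
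\end{proof}

\begin{theorem}\label{thm:unknown}
Let $0<\epsilon<1$ and $\ell=\log(2n/\epsilon)$. There is an identity tester for two unknown distributions over $\Sigma^n$ that uses $O(n^4\ell^2/\epsilon^4+n^2\ell\,\lld/\epsilon^2)$ subcube-conditional samples.
\end{theorem}

\begin{proof}
Draw a uniform $i\in[n]$, and let $w$ be the first $i-1$ symbols of a sample from $\mu$. Run Algorithm~\ref{alg:unknown} on the laws $p,q$ of coordinate $i$ given $w$ under $\mu$ and $\mu'$. Identify $U\subseteq\Sigma$ with the subcube $\{w\}\times U\times\Sigma^{n-i}$. This turns its queries into subcube queries and its output into a probe for $\mu,\mu'$. If $\mu=\mu'$, the probe has $\mu(S)>0$.

Suppose $d(\mu,\mu')\ge\epsilon$, and count $d(p,q)$ as $0$ when $w$ has no mass under $\mu'$. Lemma~\ref{lem:chain} for the tree of prefixes gives $\E\,d(p,q)\ge\epsilon/n$. By Jensen's inequality and Lemma~\ref{lem:unknown},
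\[
\epsilon^2/n^2\le512\,(2L\,\E\beta+e^{9-L}).
\]
With $L=9+\ln(1024n^2/\epsilon^2)$ we get $\E\beta\ge\gamma:=\epsilon^2/(2048Ln^2)$. Now apply Note~\ref{note}.
\end{proof}

\section{Testing Independence of Marginals}\label{sec:product}

\begin{theorem}
There is a product tester over $\Sigma^n$ with the sample complexity of Theorem~\ref{thm:unknown}.
\end{theorem}

\begin{proof}
As in \cite{BC}, test $\mu$ against the product $\mu'$ of its marginals. If $\mu$ is a product then $\mu=\mu'$, and if it is $\epsilon$-far from all products then $d(\mu,\mu')\ge\epsilon$. The tester of Theorem~\ref{thm:unknown} queries $\mu'$ only on sets $\{w\}\times U\times\Sigma^{n-i}$, where $w$ has positive mass under $\mu$ and hence under $\mu'$. It reads only coordinate $i$ of the answer. One query to $\mu$ on $\Sigma^{i-1}\times U\times\Sigma^{n-i}$ supplies that coordinate with the correct law.
\end{proof}

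\section{Conclusion}

Identity testing with subcube conditioning follows from one inequality, $\E\beta\ge d(\mu,\mu')/(6n)$, for a probe built from two samples. The loop that detects this gap also yields the other upper bounds of \cite{BC}. These arguments do not settle the optimal dependence on $n$.

\appendix

\section{A Stronger Upper Bound with the Same Probe}\label{app}

As in \cite{BCSV,AFL24}, a quadratic measure of discrepancy saves a factor of $n$. With the probe of Algorithm~\ref{alg:probe}, the saving comes with no dependence on the alphabet.

\begin{theorem}\label{thm:linear}
For $0<\epsilon<1$, identity to any known distribution over $\Sigma^n$ can be tested with $O\big((n/\epsilon^2)\log^2(2n/\epsilon)\big)$ subcube-conditional samples.
\end{theorem}

Let $H$ be the Hellinger metric on coin biases, so that $H(u,v)^2=1-\sqrt{uv}-\sqrt{(1-u)(1-v)}$. For a probe, put $h=H(\mu(A\mid S),\mu'(A\mid S))$, or $h=0$ if $\mu(S)\mu'(S)=0$.

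\begin{lemma}\label{lem:hell}
The probe of Algorithm~\ref{alg:probe} satisfies $\E h^2\ge d(\mu,\mu')^2/(24n)$.
\end{lemma}

\begin{proof}
Let $\sigma=\mu+\mu'$ and $\Phi(V)=(\mu(V)-\mu'(V))^2/\sigma(V)$, reading $0/0$ as $0$. Then $\Phi(\Sigma^n)=0$, and $\sum_x\Phi(\{x\})\ge2d(\mu,\mu')^2$ by Cauchy--Schwarz. For disjoint $A$ and $C$, expanding gives
\[
\Phi(A)+\Phi(C)-\Phi(A\cup C)=\frac{4D(A,C)^2}{\sigma(A)\sigma(C)\sigma(A\cup C)}.
\]
Telescope this over the binary tree of Lemma~\ref{lem:tails}, and then apply Cauchy--Schwarz over the blocks $B$ of each tail. Summing over the cells with $D(A,T_A)\neq0$, we get
\[
2d(\mu,\mu')^2\le\sum_A\frac{4D(A,T_A\setminus A)^2}{\sigma(A)\sigma(T_A\setminus A)\sigma(T_A)}\le\sum_A\frac4{M_A}\sum_B\frac{D(A,B\setminus A)^2}{\sigma(A)\sigma(B\setminus A)}.
\]
Fix $A$ and $B$, and put $C=B\setminus A$, $S=A\cup B$, $r=\sqrt{\mu(A)\mu'(C)}$ and $s=\sqrt{\mu'(A)\mu(C)}$. Then $D(A,C)=(r+s)(r-s)$, where
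\[
(r+s)^2\le\sigma(A)\sigma(C),\qquad(r-s)^2=\mu(S)\mu'(S)\big(1-(1-h^2)^2\big)\le2\mu(S)\mu'(S)h^2.
\]
By \eqref{eq:prob}, the double sum is at most $48n\,\E h^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Run Algorithm~\ref{alg:test} with $\gamma=\epsilon^2/(24n)$ and $k_t=\lceil16(m/t)\ln(6t)\rceil$. Reject in round $t$ if the two frequencies are at $H$-distance at least $\frac12\sqrt{t/m}$. The cost is $O(m\log^2m)$.

Let $\hat v$ be the frequency of heads in $k$ tosses of a coin of bias $v$. The relative entropy form of Hoeffding's inequality \cite{Hoe} states that $\Pr[\hat v\ge z]\le e^{-k\,\mathrm{KL}(z\|v)}$ for $z\ge v$, and likewise for the lower tail. By Jensen's inequality, $\mathrm{KL}\ge-2\ln(1-H^2)\ge2H^2$. Hence $\Pr[H(\hat v,v)\ge s]\le2e^{-2ks^2}$.

Take $s=\frac14\sqrt{t/m}$ as the accuracy required of round $t$. As in Section~\ref{sec:proof}, some round is inaccurate with probability less than $1/5$. By the triangle inequality, an accurate round does not reject if $\mu=\mu'$, and does reject if $h^2\ge t/m$. When $d(\mu,\mu')\ge\epsilon$, Lemma~\ref{lem:hell} gives $\sum_t\Pr[h^2\ge t/m]\ge m\gamma-1\ge3$. So the error is again at most $e^{-3}+1/5<1/3$.
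\end{proof}

\end{document}
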